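# How Inexact Can the Gradient Be in Minimax Optimization? A Sharp Threshold and an Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth unconstrained minimax problems whose joint gradient is available only up to an adversarial relative error $\alpha$, as happens in networks with absent agents or truncated mixing. Minimization tolerates every $\alpha<1$. For nonconvex–strongly concave problems with condition number $\kappa$ and a value function bounded below, we prove that the threshold is exactly $\kappa^{-1/2}$. Below it, $\mathcal O(\varepsilon^{-2})$ queries find an $\varepsilon$-stationary point in any dimension, with a constant that is polynomial in $\kappa$ for each fixed $\alpha\sqrt\kappa<1$. Above it, every randomized algorithm needs exponentially many queries in the dimension, even at a fixed accuracy. Under the weaker Polyak–Łojasiewicz condition, the threshold lies between $\kappa^{-1/2}/7$ and $\kappa^{-1/2}$, and it is at least $0.94\,\kappa^{-1/2}$ for $\kappa\ge10^6$. For strongly convex–strongly concave problems, every $\alpha<1$ is tolerable, and the optimal dimension-free dependence on $\kappa$ is $\kappa^{\pi/(2\arccos\alpha)}$, up to logarithms and constants depending on $\alpha$. Our main tool is a descent–ascent method whose memory of past gradients fades polynomially. As an application, we determine the critical fraction of absent agents for nonconvex–strongly concave problems with bounded gradient dissimilarity.

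## I. Introduction

We consider the problem

$$
\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathbb R^{M_2}}J(x,y)\triangleq\frac1K\sum_{k=1}^KJ_k(x,y),\tag{1}
$$

in which agent $k$ holds the cost $J_k$. The global cost $J$ is $L_f$-smooth and may be nonconvex in $x$. In $y$, it is $\nu$-strongly concave or satisfies the $\nu$-Polyak–Łojasiewicz (PL) condition. The condition number is $\kappa=L_f/\nu$.

An agent in a network rarely knows $\nabla J$. Mixing is stopped early to save communication, slow agents are skipped, and faulty ones are filtered out. A standard model of heterogeneity [2], [3] is

$$
\frac1K\sum_{k=1}^K\|\nabla J_k(z)-\nabla J(z)\|^2\le B^2\|\nabla J(z)\|^2+B_0^2,\qquad z=\operatorname{col}\{x,y\}.\tag{2}
$$

Under (2), each of these shortcuts produces an estimate $\hat g$ with

$$
\|\hat g-\nabla J(z)\|^2\le\alpha^2\|\nabla J(z)\|^2+\sigma^2.\tag{3}
$$

The additive part $\sigma$ limits the final accuracy. The relative part $\alpha$ decides whether the method works at all.

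In minimization, any $\alpha<1$ is harmless, since with $\sigma=0$ the vector $-\hat g$ remains a descent direction. Minimax analyses demand much more. The decentralized method DiMA of Cai, Alghunaim and Sayed [1] moves along normalized inexact directions, and its convergence proof weights the dual estimation error by $16\kappa$. Such a proof can absorb relative errors only of order $1/\kappa$. This raises the following question.

**Q1:** *How accurately must a network estimate the gradient for a minimax problem to remain tractable?*

We answer Q1 exactly under strong concavity and up to a constant factor under the PL condition. Table I summarizes the results.

**Table I.** Tolerance to relative errors with $\sigma=0$. SC means strongly convex in $x$ or strongly concave in $y$, and NC means nonconvex. Queries are counted for game stationarity, and $p(\alpha)=\pi/(2\arccos\alpha)$.

| Class | Method | Error level | Queries |
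|---|---|---|---|
| SC–SC | Descent–ascent [4] | $\alpha<1/\kappa$ | linear convergence |
| SC–SC | Extragradient [4] | $\alpha=\mathcal O(\kappa^{-1/2})$ | linear convergence |
| NC–PL | Smoothed descent–ascent [5] | $\alpha=0$ | $\mathcal O(\kappa\varepsilon^{-2})$ |
| NC–SC | **Theorem 1** | $\alpha\le\tau\kappa^{-1/2}$, fixed $\tau<1$ | $\mathrm{poly}(\kappa)\,\varepsilon^{-2}$ |
| NC–SC, NC–PL | **Theorem 2**, all algorithms | $\alpha>\kappa^{-1/2}$ | $e^{\Omega(M_2)}$ |
| NC–PL | **Theorem 3** | $\alpha\le\kappa^{-1/2}/7$, or $\alpha\le0.94\,\kappa^{-1/2}$ if $\kappa\ge10^6$ | $\mathcal O(\kappa\varepsilon^{-2})$ |
| SC–SC | **Theorem 4** | fixed $\alpha\in(0,1)$ | $\widetilde\Theta(\kappa^{p(\alpha)}\log(1/\varepsilon))$ |

### A. Related works

**Nonconvex minimax optimization.** Proximal smoothing of the primal variable [6] gives $\mathcal O(\kappa\varepsilon^{-2})$ exact gradients for NC–PL problems [5]. Pan and Li [7] proved a matching deterministic lower bound for stationarity of the value function. Recent lower bounds treat unbiased stochastic oracles [8], [9]. All these complexities are polynomial. Exponential lower bounds are known for constrained nonconvex–nonconcave problems [10]. Theorem 2 shows that a small bias produces exponential complexity even under strong concavity.

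**Relative errors.** The error model goes back to Polyak [11]. The closest work is that of Vasin et al. [4], who obtain the first two rows of Table I. We are not aware of an earlier algorithm-independent threshold for minimax problems.

**Unreliable agents.** For minimization under (2), Allouah et al. [3] show that a Byzantine fraction $1/(2+B^2)$ cannot be tolerated. See [12] for error bounds and [13] for adversarially absent agents. That breakdown point does not involve a condition number, whereas ours does.

**Analytical tools.** The model increment lemma of [1, Lemma 5] bounds a sum of squares over time with a constant free of the spectral gap. It suggested looking for a summed estimate with a constant free of $\kappa$, which is Lemma 2 below. Its proof uses a Zames–Falb type multiplier [14], a tool brought into optimization in [15]. The constant phase of fractional-order filters is classical in control [16], and their maximal regularity for linear equations is studied in [17]. Our lower bounds use hidden directions as in [18], random rotations as in [19], and polynomial approximation on spectral sets as in [20].

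### B. Contributions

- We identify the threshold $\kappa^{-1/2}$ for NC–SC problems, including its constant (Theorems 1 and 2). If $J$ is $\ell$-weakly convex in $x$ and $\ell+\nu\le L_f$, the threshold is $\sqrt{\nu/(\ell+\nu)}$.
- For NC–PL problems, we retain the exact-gradient rate for game stationarity up to a constant fraction of $\kappa^{-1/2}$ (Theorem 3).
- For SC–SC problems, we raise the tolerated error from $\mathcal O(\kappa^{-1/2})$ to every $\alpha<1$ and determine the optimal exponent of $\kappa$ (Theorem 4).
- For NC–SC problems satisfying (2), we show that the critical fraction of absent agents is $1/(1+\kappa B^2)$ (Corollary 1).

**Notation.** Norms are Euclidean or spectral. Superscripts $x$ and $y$ denote the two blocks of a vector. The indices $k$, $i$ and $n$ refer to agents, outer iterations and inner steps. The imaginary unit is $\mathrm i$.

## II. Technical Preliminaries

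**Assumption 1 (Smooth function).** The gradient $\nabla J$ is $L_f$-Lipschitz, and $J(\cdot,y)+\frac\ell2\|\cdot\|^2$ is convex for every $y$, where $0<\ell\le L_f$.

The second condition always holds with $\ell=L_f$. Unlike [1], we impose smoothness on the global cost only.

**Assumption 2 (Cost function).** The maximum $P(x)=\max_yJ(x,y)$ is attained, $P^\star=\inf P>-\infty$, and, for some $0<\nu\le L_f$,

$$
\|\nabla_yJ(x,y)\|^2\ge2\nu\,[P(x)-J(x,y)].\tag{4}
$$

Strong concavity with modulus $\nu$ implies (4).

**Definition 1 (Inexact oracle).** An $(\alpha,\sigma)$-oracle answers a query $z$ with a vector $\hat g$ that satisfies (3) in conditional expectation given the past. Its errors may be biased and adaptive.

Our lower bounds use only deterministic oracles with $\sigma=0$.

**Definition 2 (Stationarity).** A random point $(x,y)$ is $\varepsilon$-game stationary (GS) if $\mathbb E\|\nabla_xJ\|\le\varepsilon$ and $\mathbb E\|\nabla_yJ\|\le\varepsilon$. It is $\varepsilon$-optimization stationary (OS) if $\mathbb E\|\nabla P(x)\|\le\varepsilon$.

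Under Assumptions 1 and 2, $\nabla P(x)=\nabla_xJ(x,y^o)$ at every maximizer $y^o$, and some maximizer lies within $\|\nabla_yJ(x,y)\|/\nu$ of $y$ [21], [22]. Hence $\|\nabla P(x)\|\le2\kappa\|\nabla J(x,y)\|$, so a bound on $\nabla J$ controls both metrics.

We define the initial error and the threshold by

$$
\Delta\triangleq P(x_0)-P^\star+\frac{\|\nabla_xJ(z_0)\|^2}{L_f}+\frac{\|\nabla_yJ(z_0)\|^2}{\nu},\qquad
\alpha_\star\triangleq\sqrt{\frac{\nu}{\min\{L_f,\ell+\nu\}}}.\tag{5}
$$

When $\ell=L_f$, we have $\alpha_\star=\kappa^{-1/2}$.

## III. Algorithm Development

### A. Proximal descent and fading memory

**Proximal descent.** Given a center $x_i$, define

$$
F_i(z)=\operatorname{col}\{\nabla_xJ(z)+\rho(x-x_i),\,-\nabla_yJ(z)\}.\tag{6}
$$

For a suitable $\rho$, Lemma 1 shows that $P(x)<P(x_i)$ whenever $\|F_i(z)\|<\alpha_\star\|\nabla J(z)\|$. The oracle evaluates $F_i$ with error $\alpha\|\nabla J(z)\|$. To reach the threshold, we therefore need an inner solver whose residual is barely larger than the errors it receives.

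**Fading memory.** Ordinary descent–ascent does not have this property. A bilinear term creates weakly damped rotations, and an adversary can drive them at resonance. We obtain damping at all frequencies by letting old gradients fade. For $\beta\in(0,1)$, define

$$
m_0=1,\qquad m_j=\frac{j-1+\beta}{j}\,m_{j-1},\qquad\text{so that}\qquad\sum_{j\ge0}m_j\xi^j=(1-\xi)^{-\beta}.
$$

Given estimates $\hat F_n$ of $F(z_n)$, we iterate

$$
z_n=z_0-h\sum_{j=1}^nm_j\hat F_{n-j}.\tag{7}
$$

The weights decay like $j^{\beta-1}$. The limit $\beta=1$ is ordinary descent–ascent.

### B. Fading-Memory Minimax Algorithm

Algorithm 1 uses (7) for strongly concave costs (mode F). For PL costs, $F_i$ need not be monotone, and we use a two-time-scale step instead (mode P).

> **Algorithm 1: Fading-Memory Minimax Algorithm (FaMA)**
>
> **Initialize:** $z_0$, a mode, and parameters $T,N,\rho,h,\beta$.
>
> **For** $i=0,\dots,T-1$:
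>
> 1. Set $z_{i,0}=z_i$.
> 2. For $n=0,\dots,N-1$, obtain $\hat g_n$ at $z_{i,n}$ and update as follows.
>    - Mode F: set $\hat F_n=\operatorname{col}\{\hat g_n^x+\rho(x_{i,n}-x_i),-\hat g_n^y\}$ and $z_{i,n+1}=z_i-h\sum_{j=1}^{n+1}m_j\hat F_{n+1-j}$.
>    - Mode P: set $x_{i,n+1}=x_i-\hat g_n^x/\rho$ and $y_{i,n+1}=y_{i,n}+h\hat g_n^y$.
> 3. Draw $n\in\{0,\dots,N-1\}$ with probability $w_n$ and set $z_{i+1}=z_{i,n}$. Here $w_n\propto(1-1/N)^{2n}$ in mode F and $w_n=1/N$ in mode P.

The algorithm makes $NT$ queries. Mode F stores $N$ vectors.

## IV. Theoretical Analysis

**Theorem 1 (Convergence below the threshold).** *Let Assumptions 1 and 2 hold, let $J$ be $\nu$-strongly concave in $y$, and let $\alpha\le\tau\alpha_\star$ with $\tau\in(0,1)$. With the parameters of Appendix C, mode F satisfies*

$$
\frac1T\sum_{i=1}^T\mathbb E\|\nabla J(z_i)\|^2\le\frac{40L_f\Delta}{(1-\tau)T}+\frac{256\,\sigma^2}{\tau^2(1-\tau)^2\alpha_\star^2}.
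$$

*It uses $N\le C_\tau(L_f/\min\{\ell,\nu\})^{q_\tau}$ inner steps, where $q_\tau=1+\pi/\arccos\frac{1+\tau}2$ and $C_\tau$ depends only on $\tau$.*

When $\sigma=0$, a uniformly random iterate is thus $\varepsilon$-stationary after $\mathcal O(\varepsilon^{-2})$ queries, in every dimension.

**Theorem 2 (Hardness above the threshold).** *Fix $L_f,\nu,\ell$ and $\alpha\in(\alpha_\star,1)$. There are constants $c_1,c_2>0$, depending only on these four numbers, with the following property. Let $\Delta_0>0$, $M_1=2$ and $M_2\ge2$. For every randomized algorithm that makes at most $e^{c_1M_2}/16$ queries, there are $C^\infty$ functions $J$ and $\hat J$ such that:*

1. *$J$ satisfies Assumptions 1 and 2, is $\nu$-strongly concave in $y$, has a Lipschitz Hessian, and has $\Delta\le\Delta_0$ at $z_0=0$;*
2. *$\|\nabla\hat J-\nabla J\|\le\alpha\|\nabla J\|$ everywhere;*
3. *when each query returns the value and all derivatives of $\hat J$, the output is neither $\varepsilon$-GS nor $\varepsilon$-OS for $J$ at $\varepsilon=c_2\sqrt{\Delta_0}$.*

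**Theorem 3 (PL costs).** *Let Assumptions 1 and 2 hold, and suppose that for some $\gamma\in(0,1)$,*

$$
\kappa\alpha^2+\left(\tfrac13+4\alpha\right)^2\le1-\gamma.\tag{8}
$$

*Run mode P with $\rho=3L_f/2$, $h=\gamma/(80L_f)$ and $N=\lceil4\cdot10^5\kappa/\gamma^2\rceil$. Then*

$$
\frac1T\sum_{i=1}^T\mathbb E\left[\|\nabla_xJ(z_i)\|^2+\kappa\|\nabla_yJ(z_i)\|^2\right]\le\frac{24L_f\Delta}{\gamma T}+\frac{7\cdot10^4\,\kappa\sigma^2}{\gamma^2}.
$$

Condition (8) holds with $\gamma=0.16$ whenever $\alpha\le\kappa^{-1/2}/7$. It holds with $\gamma=0.002$ when $\alpha\le0.94\,\kappa^{-1/2}$ and $\kappa\ge10^6$. The instances of Theorem 2 satisfy (4), so the two theorems bracket the PL threshold.

**Theorem 4 (Optimal exponent).** *Consider $L_f$-smooth costs that are $\nu$-strongly convex in $x$ and $\nu$-strongly concave in $y$. Let $\sigma=0$, $\alpha\in(0,1)$ and $p(\alpha)=\pi/(2\arccos\alpha)$.*

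1. *With the parameters of Appendix F, mode F uses $N\le C_\alpha[\kappa\ln^4(e\kappa)]^{p(\alpha)}$ and satisfies $\mathbb E\|\nabla J(z_T)\|^2\le4^{-T}\|\nabla J(z_0)\|^2$.*
2. *Let $(1-\alpha^2)(\kappa^2-1)>1$. Suppose a randomized algorithm uses at most $Q$ queries and guarantees $\mathbb E\|\nabla J(\hat z)\|\le\varepsilon\|\nabla J(z_0)\|$ for all such quadratic costs, all $(\alpha,0)$-oracles and all dimensions. Then*

$$
Q\ge\tfrac12\left[(1-\alpha^2)(\kappa^2-1)\right]^{p(\alpha)/2}\ln\frac{1-\alpha}{8\varepsilon}.
$$

We now return to the network. In each round, one agent broadcasts a point and averages the gradients that come back. Up to $f$ agents, chosen adversarially, do not answer.

**Corollary 1 (Absent agents).** *Consider costs that satisfy Assumptions 1 and 2 and (2) and are $\nu$-strongly concave in $y$. Let $\kappa>1$, $B>0$, $1\le f<K$ and*

$$
\delta_\star=\frac{\alpha_\star^2}{\alpha_\star^2+B^2},\qquad\text{which equals }\frac1{1+\kappa B^2}\text{ when }\ell=L_f.
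$$

1. *If $f/K<\delta_\star$, Theorem 1 applies with one round per query, $\alpha^2=B^2f/(K-f)$ and $\sigma^2=B_0^2f/(K-f)$.*
2. *If $f/K>\delta_\star$, every algorithm needs $e^{\Omega(M_2)}$ local evaluations in the worst case to reach some fixed accuracy. This holds even if $B_0=0$ and the responding agents communicate freely and evaluate derivatives of every order.*

**Nature of the obstruction.** For a deterministic oracle with $\sigma=0$ and any $\alpha<1$, we have $\|\nabla J\|\le\|\hat g\|/(1-\alpha)$. Stationary points can therefore be recognized, and exhaustive search finds one. What fails above $\alpha_\star$ is efficient search. Corollary 1 shows that local updates and Hessian–vector products, the resources used in [1], cannot repair this.

**Byzantine agents.** Take (1) and (2) over the honest agents. An aggregation rule whose squared error is at most $C$ times the honest variance is an $(\alpha,\sigma)$-oracle with $\alpha=B\sqrt C$ and $\sigma=B_0\sqrt C$. All our upper bounds apply to it. We do not claim a Byzantine lower bound.

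**Scope.** The error in (3) is relative to the joint gradient. Theorem 2 exploits this by hiding a dual signal behind a large primal gradient, so it does not cover errors that are relative to each block separately. In its instances, $P$ is bounded below but $J(\cdot,y)$ is not, as Assumption 2 permits.

### A. Proof sketch

The filter (7) has phase at most $\beta\pi/2$ at every frequency. We compare it with the filter of the same magnitude and zero phase. The latter is a weighted graph Laplacian on the time axis plus a nonnegative diagonal, so monotonicity controls its quadratic form. The residuals are then at most about $1/\cos(\beta\pi/2)$ times the errors, after roughly $\kappa^{1/\beta}$ steps. A small $\beta$ and Lemma 1 give Theorem 1. The choice $\cos(\beta\pi/2)\approx\alpha$ gives the upper bound in Theorem 4.

For Theorem 2, consider $-\frac\ell2s^2+\sqrt{\ell\nu}\,s\langle u,y\rangle-\frac\nu2\|y\|^2$ with a hidden unit vector $u$. Its value function is constant. Without the coupling, it would decrease forever. At $y=0$, the coupling contributes exactly a fraction $\sqrt{\nu/(\ell+\nu)}$ of the gradient norm, so any larger relative error can erase it.

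## V. Conclusion

The tolerance of minimax optimization to relative gradient errors is governed by the ratio of dual concavity to primal nonconvexity. For NC–SC problems, the complexity changes from dimension-free to exponential at $\alpha_\star$. For SC–SC problems, errors below one only raise the exponent of $\kappa$. The exact constant under the PL condition, the case $\alpha=\alpha_\star$, and the best dependence on $\kappa$ just below the threshold remain open.

## Appendix A: Notation

Within one outer iteration, write $g_n=\nabla J(z_{i,n})$ and $e_n=\hat g_n-g_n$. For a sequence $a=(a_n)_{n<N}$, set

$$
|a|=\Big(\sum_{n<N}w_n\|a_n\|^2\Big)^{1/2},\qquad|a|_{\mathbb E}=(\mathbb E|a|^2)^{1/2}.
$$

Let $G_i^2=\mathbb E\|\nabla J(z_i)\|^2$. All second moments are finite by induction, since the updates are linear and $\nabla J$ is Lipschitz. The index in step 3 is drawn after the inner loop, so

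$$
|g|_{\mathbb E}=G_{i+1},\qquad|e|_{\mathbb E}^2\le\alpha^2G_{i+1}^2+\sigma^2.\tag{9}
$$

## Appendix B: Basic Lemmas

**Lemma 1 (Descent relation).** *Let Assumptions 1 and 2 hold and $\rho\ge\ell$. For any $\bar x$ and $z=\operatorname{col}\{x,y\}$, with $g=\nabla J(z)$,*

$$
2\rho\,[P(\bar x)-P(x)]\ge\|g\|^2-\|g^x+\rho(x-\bar x)\|^2-\chi\|g^y\|^2\tag{10}
$$

*holds with $\chi=1+\rho/\nu$. If $\rho\ge L_f$, it holds with $\chi=\rho/\nu$.*

*Proof.* Put $d=\bar x-x$. Weak convexity gives

$$
P(\bar x)\ge J(\bar x,y)\ge J(z)+\langle g^x,d\rangle-\tfrac\rho2\|d\|^2=J(z)+\tfrac1{2\rho}\left(\|g^x\|^2-\|g^x-\rho d\|^2\right).
$$

By (4), $P(x)\le J(z)+\|g^y\|^2/(2\nu)$. Subtracting and using $\|g^x\|^2=\|g\|^2-\|g^y\|^2$ proves the first claim. If $\rho\ge L_f$, use $P(\bar x)\ge J(\bar x,y+g^y/\rho)$ and joint smoothness instead. This adds $\|g^y\|^2/(2\rho)$ to the lower bound on $P(\bar x)$. ∎

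**Lemma 2 (Residual energy).** *Let $F$ be $L_F$-Lipschitz and $\mu$-strongly monotone. Let $c\in(0,1)$ and $\gamma,\vartheta\in(0,1]$, and set*

$$
\beta=\frac2\pi\arccos c,\quad h=\frac{\gamma c}{8L_F},\quad\Lambda=\frac{30L_F}{\beta\mu\gamma c^3\vartheta^2},\quad N=\left\lceil(4\Lambda\ln\Lambda)^{1/\beta}\right\rceil.
$$

*Run (7) with $\hat F_n=F_n+e_n$, where $F_n=F(z_n)$ and the $e_n$ are arbitrary. With the weights of mode F,*

$$
|F|\le\frac{1+\gamma}c\,|e|+\vartheta\|F(z_0)\|.\tag{11}
$$

*Proof.* For $b\in(0,1)$, the binomial series gives

$$
(1-\xi)^b=1-\sum_{j\ge1}p_j^{(b)}\xi^j,\qquad p_j^{(b)}\ge0,\qquad\sum_{j\ge1}p_j^{(b)}=1.
$$

*Step 1: Extension to all times.* Let $v_n=z_n-h\hat F_n$ and $u_n=v_n-z_0$. Then $u_n=-h\sum_{j=0}^nm_j\hat F_{n-j}$. Inverting this convolution gives

$$
u_n-\sum_{j=1}^np_j^{(\beta)}u_{n-j}=-h\hat F_n.\tag{12}
$$

Thus $z_n$ is a convex combination of $z_0,v_0,\dots,v_{n-1}$.

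For $n\ge N$, continue (7) with $\hat F_n=F(v_n)$, that is, with $v_n=(I+hF)^{-1}(z_n)$. This resolvent is nonexpansive and fixes the zero of $F$. Hence the extended sequence is bounded.

Put $f_n=F(v_n)$ and $\epsilon_n=\hat F_n-f_n$, so that $\epsilon_n=0$ for $n\ge N$. Let $r=1-1/N$. Denote by $\mathbf u,\mathbf f,\boldsymbol\epsilon,\mathbf 1$ the sequences $r^nu_n,r^nf_n,r^n\epsilon_n,r^n$ for $n\ge0$, extended by zero to $n<0$. They are square summable.

Let $S$ be the unit delay on $\mathbb Z$ and $\mathcal Q=(I-rS)^\beta$. Then (12) reads

$$
\mathcal Q\mathbf u=-h(\mathbf f+\boldsymbol\epsilon).\tag{13}
$$

*Step 2: Monotonicity.* Let $\mathcal W$ be the convolution operator with Fourier symbol $|1-re^{\mathrm i\omega}|^\beta$. With $\mathcal A=\frac r{1+r^2}(S+S^{-1})$,

$$
\mathcal W=(1+r^2)^{\beta/2}\sum_{j\ge1}p_j^{(\beta/2)}(I-\mathcal A^j).
$$

The matrix $\mathcal A$ is symmetric and entrywise nonnegative, and it fixes the two-sided sequence $(r^n)_{n\in\mathbb Z}$. Therefore $(\mathcal A^j\mathbf 1)_n\le r^n$.

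It follows that the matrix $W_{ns}=r^{n+s}\mathcal W_{ns}$, for $n,s\ge0$, is symmetric and absolutely summable. Its off-diagonal entries are nonpositive, and its row sums $d_n=r^n(\mathcal W\mathbf 1)_n$ are nonnegative. By symmetry,

$$
\langle\mathbf f,\mathcal W\mathbf u\rangle=\sum_nd_n\langle f_n,u_n\rangle-\frac12\sum_{n\ne s}W_{ns}\langle f_n-f_s,v_n-v_s\rangle.
$$

Monotonicity gives $\langle f_n-f_s,v_n-v_s\rangle\ge0$. Strong monotonicity gives

$$
\langle f_n,u_n\rangle\ge\langle F(z_0),u_n\rangle+\mu\|u_n\|^2\ge-\frac{\|F(z_0)\|^2}{4\mu}.
$$

By Parseval's identity and $|1-re^{\mathrm i\omega}|\ge1/N$,

$$
\sum_nd_n=\frac1{2\pi}\int_{-\pi}^{\pi}|1-re^{\mathrm i\omega}|^{\beta-2}d\omega\le N^{1-\beta}\sum_{j\ge0}\binom{2j}j^2\frac{r^{2j}}{16^j}\le N^{1-\beta}(1+\ln N).
$$

The middle step applies Parseval's identity to $(1-r\xi)^{-1/2}$. The last step uses $\binom{2j}j4^{-j}\le j^{-1/2}$ for $j\ge1$. We conclude that

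$$
\langle\mathbf f,\mathcal W\mathbf u\rangle\ge-hE,\qquad E\triangleq\frac{N^{1-\beta}(1+\ln N)}{4h\mu}\|F(z_0)\|^2.\tag{14}
$$

*Step 3: Phase.* The operator $\mathcal U=\mathcal W\mathcal Q^{-1}$ has a symbol of modulus one. Its argument lies in $[-\beta\pi/2,\beta\pi/2]$, because $\operatorname{Re}(1-re^{\mathrm i\omega})>0$. Thus $\mathcal U$ is an isometry and $\langle\mathbf f,\mathcal U\mathbf f\rangle\ge c\|\mathbf f\|^2$. By (13) and (14),

$$
c\|\mathbf f\|^2\le\|\mathbf f\|\|\boldsymbol\epsilon\|+E,\qquad\text{and hence}\qquad c^2\|\mathbf f\|^2\le\|\boldsymbol\epsilon\|^2+2E.
$$

Drop the terms with $n\ge N$ and divide by $\sum_{n<N}r^{2n}\ge N/4$. This gives $c|f|\le|\epsilon|+\sqrt{8E/N}$.

*Step 4: Return to the query points.* For $n<N$, we have $\|f_n-F_n\|\le hL_F(\|F_n\|+\|e_n\|)$ and $\epsilon_n=e_n+F_n-f_n$. Since $2hL_F=\gamma c/4$,

$$
c(1-\gamma/4)|F|\le(1+\gamma/4)|e|+\sqrt{8E/N}.
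$$

The choice of $N$ ensures $N^\beta\ge\Lambda(1+\ln N^\beta)\ge\Lambda\beta(1+\ln N)$. Therefore

$$
8E/N\le\tfrac{16}{30}c^2\vartheta^2\|F(z_0)\|^2\le\left(\tfrac34c\,\vartheta\|F(z_0)\|\right)^2.
$$

Finally, $1-\gamma/4\ge3/4$ and $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$, which proves (11). ∎

## Appendix C: Proof of Theorem 1

Choose

$$
\gamma=\frac{1-\tau}8,\qquad c=\tau(1+\gamma)^3\le\frac{1+\tau}2,\qquad\vartheta=\frac{\gamma\alpha_\star}4.
$$

Set $\rho=(1+\gamma)\ell$ if $\ell+\nu\le L_f$, and $\rho=(1+\gamma)L_f$ otherwise. In both cases, (10) holds with $1\le\chi\le(1+\gamma)/\alpha_\star^2$.

The function $J+\frac\rho2\|x-x_i\|^2$ is $\gamma\ell$-strongly convex in $x$ and $\nu$-strongly concave in $y$. Hence $F_i$ satisfies the hypotheses of Lemma 2 with $\mu=\gamma\min\{\ell,\nu\}$ and $L_F=3L_f$. Take $\beta,h,N$ from that lemma. Then $\Lambda=\mathcal O_\tau((L_f/\min\{\ell,\nu\})^2)$ and $2/\beta\le q_\tau-1$, which gives the bound on $N$.

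Let $R^2=\mathbb E\|F_i(z_{i+1})\|^2$. Since $\|F_i(z_i)\|=\|\nabla J(z_i)\|$, relations (9) and (11) and Minkowski's inequality give

$$
\frac R{\alpha_\star}\le\frac{G_{i+1}}{(1+\gamma)^2}+\frac{\sigma}{\tau\alpha_\star(1+\gamma)^2}+\frac\gamma4G_i.
$$

Apply $(a+b+d)^2\le(1+\gamma)a^2+2(1+1/\gamma)(b^2+d^2)$ and $(1+\gamma)^{-2}\le1-\gamma$. We obtain

$$
\frac{(1+\gamma)R^2}{\alpha_\star^2}\le(1-\gamma)G_{i+1}^2+\frac\gamma2G_i^2+\frac{2\sigma^2}{\gamma\tau^2\alpha_\star^2}.
$$

Lemma 1 with $\bar x=x_i$ and $z=z_{i+1}$ now yields

$$
2\rho\,\mathbb E[P(x_i)-P(x_{i+1})]\ge\gamma G_{i+1}^2-\frac\gamma2G_i^2-\frac{2\sigma^2}{\gamma\tau^2\alpha_\star^2}.
$$

Summing over $i<T$ gives

$$
\frac1T\sum_{i=1}^TG_i^2\le\frac{4\rho[P(x_0)-P^\star]}{\gamma T}+\frac{G_0^2}T+\frac{4\sigma^2}{\gamma^2\tau^2\alpha_\star^2}.
$$

By (5), the first two terms sum to at most $5L_f\Delta/(\gamma T)$. ∎

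## Appendix D: Proof of Theorem 2

Set

$$
\ell_0=\min\{\ell,L_f-\nu\}>0,\qquad L_0=\ell_0+\nu,\qquad b=\sqrt{\ell_0\nu},
$$

so that $\alpha_\star^2=\nu/L_0$. Also set

$$
\eta=\frac{\alpha-\alpha_\star}{12},\qquad\omega_0=\frac{\eta\ell_0}{L_0},\qquad\epsilon=\frac{\eta\ell_0\omega_0}3.
$$

*Step 1: The cost.* Let $a(s)$ be the convolution of $\max\{|s|,1\}$ with a smooth even probability density supported in $[-1,1]$. Then $a\ge\max\{|s|,1\}$, $|a'|\le1$, $a(0)=1$, and $a(s)=|s|$ for $|s|\ge2$.

Write $x=(s,\xi)$. For a unit vector $u\in\mathbb R^{M_2}$ and a phase $\phi$, put $t=\langle u,y\rangle$ and

$$
J^0=\ell_0\int_0^sa(s')\,ds'-\frac\nu2\|y\|^2,\qquad J=J^0+b\,s\,t+\epsilon\sin(\xi-\phi).
$$

The Hessian of $J$ in $(s,t)$ is $\begin{pmatrix}\ell_0a'&b\\b&-\nu\end{pmatrix}$, whose Frobenius norm is at most $L_0\le L_f$. The remaining eigenvalues are $-\nu$ and one of magnitude at most $\epsilon\le\ell_0$. Thus $J$ is $L_f$-smooth, $\ell$-weakly convex in $x$ and $\nu$-strongly concave in $y$. Its third derivatives are bounded.

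The value function is

$$
P(s,\xi)=\ell_0\int_0^s[a(s')+s']\,ds'+\epsilon\sin(\xi-\phi).
$$

The integrand is nonnegative and nondecreasing, vanishes for $s'\le-2$, and equals $1$ at $0$. Hence $P(0)-P^\star\le2\ell_0+2\epsilon$. Since $\nabla J(0)=(\ell_0,\epsilon\cos\phi,0)$, we get $\Delta\le6\ell_0$. Moreover,

$$
\partial_\xi J=\partial_\xi P=\epsilon\cos(\xi-\phi).\tag{15}
$$

*Step 2: The surrogate.* Let $y_\perp=y-tu$ and

$$
\Gamma=\sqrt{\ell_0^2a(s)^2+b^2s^2+\nu^2\|y_\perp\|^2},\qquad\omega=\frac{\eta\Gamma}{L_0}.
$$

Here $\Gamma$ is the norm of the $(s,y)$-gradient of $J$ at $(s,y_\perp)$. Consequently,

$$
\omega\ge\omega_0,\qquad\|\nabla\omega\|\le\eta,\qquad b|s|\le\alpha_\star\Gamma,\qquad\|\nabla J\|\ge\Gamma-L_0|t|.
$$

Choose smooth functions $\chi_0,\chi_1$ supported in $[-3,3]$ with $|\chi_0|,|\chi_0'|,|\chi_1'|\le1$, such that $\chi_0(v)=1$ and $\chi_1(v)=v$ on $[-1,1]$. Define $\hat J=J-E$, where

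$$
E=b\,s\,\omega\,\chi_1(t/\omega)+\epsilon\,\chi_0(t/\omega)\sin(\xi-\phi).
$$

Then $\hat J=J^0$ on the open set $\{|t|<\omega\}$, and $\nabla E=0$ when $|t|>3\omega$.

Suppose $|t|\le3\omega$ and write $v=t/\omega$. The vector

$$
\nabla[\omega\chi_1(v)]=\chi_1'(v)\nabla t+[\chi_1(v)-v\chi_1'(v)]\nabla\omega
$$

has norm at most $1+6\eta$, and $\|\nabla v\|\le2/\omega_0$. Using $b\le L_0/2$ and $\Gamma\ge\ell_0$, we get

$$
\|\nabla E\|\le3b\omega+(1+6\eta)b|s|+\frac{3\epsilon}{\omega_0}\le(\alpha_\star+9\eta)\Gamma\le\alpha(1-3\eta)\Gamma\le\alpha\|\nabla J\|.
$$

This proves claim 2.

*Step 3: Indistinguishability.* Draw $u$ and $\phi\in[0,2\pi)$ uniformly and independently. Run the algorithm on $J^0$. Its queries and output in this run are independent of $(u,\phi)$.

If a query satisfies $|t|\le\frac12\eta\alpha_\star^2\|y\|$, then $\|y_\perp\|\ge\|y\|/2$, and therefore $|t|\le\eta\nu\|y_\perp\|/L_0<\omega$. The spherical cap bound [23] states that $\Pr[|\langle u,y\rangle|>\theta\|y\|]\le2e^{-M_2\theta^2/2}$ for fixed $y$.

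Take $c_1=\eta^2\alpha_\star^4/8$. By a union bound, all queries lie in $\{|t|<\omega\}$ with probability at least $7/8$. On this event, the runs on $J^0$ and $\hat J$ coincide. The output of the run on $\hat J$ therefore satisfies

$$
\mathbb E|\cos(\hat\xi-\phi)|\ge\frac2\pi-\frac18>\frac12.
$$

Fix a pair $(u,\phi)$ for which the expectation over the algorithm's randomness exceeds $1/2$. By (15), the output is neither $\epsilon/2$-GS nor $\epsilon/2$-OS.

Finally, apply the argument to the family $\lambda^2J(\cdot/\lambda)$, $\lambda^2\hat J(\cdot/\lambda)$ with $\lambda^2=\Delta_0/(6\ell_0)$. This scaling preserves $L_f,\nu,\ell,\alpha$, multiplies $\Delta$ by $\lambda^2$, and multiplies gradients by $\lambda$. The theorem follows with $c_2=\epsilon/(2\sqrt{6\ell_0})$. ∎

## Appendix E: Proof of Theorem 3

After dividing $J$ by $L_f$, we may assume $L_f=1$, $\rho=3/2$ and $h=\gamma/80$. Define

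$$
H(z)^2=\|\nabla_xJ(z)\|^2+\kappa\|\nabla_yJ(z)\|^2,\qquad H_i^2=\mathbb EH(z_i)^2.
$$

Fix an outer iteration. Write $\bar z=\operatorname{col}\{\bar x,\bar y\}$ for $z_i$, and $(x_n,y_n)$ for its inner iterates.

Let $\psi(y)=\min_x\{J(x,y)+\frac34\|x-\bar x\|^2\}$, with minimizer $x^*(y)$. Then

$$
x^*(y)=\bar x-\tfrac23\nabla_xJ(x^*(y),y).\tag{16}
$$

By (16) and joint smoothness, $x^*$ is Lipschitz with constant $2/\sqrt5\le1$. Hence $\nabla\psi(y)=\nabla_yJ(x^*(y),y)$ is $2$-Lipschitz. Also $\psi\le P(\bar x)$.

Put $\delta_n=x_n-x^*(y_n)$ and $\operatorname{col}\{a_n,b_n\}=g_n-\nabla J(x^*(y_n),y_n)$. Smoothness and (16) give

$$
\|a_n\|^2+\|b_n\|^2\le\|\delta_n\|^2,\qquad\|\delta_{n+1}\|\le\tfrac23\|a_n\|+\tfrac23\|e_n^x\|+h\|\hat g_n^y\|.\tag{17}
$$

The function minimized in $\psi$ is $\frac12$-strongly convex. Together with (4), this gives

$$
\|\delta_0\|\le2H(\bar z),\qquad P(\bar x)-\psi(\bar y)\le H(\bar z)^2.\tag{18}
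$$

*Step 1: Dual residual.* Apply the Cauchy–Schwarz inequality to (17), using $\frac49+\frac49+\frac19=1$:

$$
\|\delta_{n+1}\|^2\le\|\delta_n\|^2-\|b_n\|^2+\|e_n^x\|^2+9h^2\|\hat g_n^y\|^2.
$$

Smoothness of $\psi$ and the identity $2\langle g-b,g+e\rangle=\|g\|^2-\|b\|^2-\|e\|^2+\|g-b+e\|^2$ give

$$
\tfrac2h[\psi(y_{n+1})-\psi(y_n)]\ge\|g_n^y\|^2-\|b_n\|^2-\|e_n^y\|^2-2h\|\hat g_n^y\|^2.
$$

Thus the potential $V_n=\frac2h[P(\bar x)-\psi(y_n)]+\|\delta_n\|^2\ge0$ satisfies

$$
V_n-V_{n+1}\ge\|g_n^y\|^2-\|e_n\|^2-3h\|\hat g_n^y\|^2\ge(1-6h)\|g_n^y\|^2-(1+6h)\|e_n\|^2.
$$

By (18), $V_0\le3H(\bar z)^2/h$. Sum over $n$, and use (9) and $\kappa\alpha^2\le1$:

$$
\kappa|g^y|_{\mathbb E}^2\le(\kappa\alpha^2+24h)G_{i+1}^2+3\kappa\sigma^2+\frac{6\kappa}{hN}H_i^2.\tag{19}
$$

*Step 2: Primal residual.* Let $R_n=g_n^x+x_n-\bar x$. By (16), $R_n=\frac13g_n^x+\frac23a_n+\delta_n$. Relations (17) and (18) give

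$$
|\delta|\le2|e|+3h(|g|+|e|)+6H(\bar z)/\sqrt N.
$$

Therefore

$$
|R|_{\mathbb E}\le\left(\tfrac13+4\alpha+5h\right)G_{i+1}+4\sigma+10H_i/\sqrt N.
$$

Since $\frac13+4\alpha\le1$, Young's inequality with parameter $h$ yields

$$
|R|_{\mathbb E}^2\le\left[\left(\tfrac13+4\alpha\right)^2+15h\right]G_{i+1}^2+\frac{64\sigma^2}h+\frac{400H_i^2}{hN}.\tag{20}
$$

*Step 3: Descent.* Apply Lemma 1 with its parameter $\rho$ equal to $1$, so that $\chi=\kappa$. By (8), (19) and (20),

$$
2\,\mathbb E[P(x_i)-P(x_{i+1})]\ge\frac\gamma2G_{i+1}^2-\frac{406\kappa}{hN}H_i^2-\frac{65\kappa\sigma^2}h.
$$

Relation (19) also gives $H_{i+1}^2\le3G_{i+1}^2+3\kappa\sigma^2+6\kappa H_i^2/(hN)$. The choice of $N$ ensures $407\kappa/(hN)\le\gamma/12$. Hence

$$
2\,\mathbb E[P(x_i)-P(x_{i+1})]\ge\frac\gamma6H_{i+1}^2-\frac\gamma{12}H_i^2-\frac{66\kappa\sigma^2}h.
$$

Summing over $i<T$ and using $\Delta=P(x_0)-P^\star+H_0^2$ completes the proof. ∎

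## Appendix F: Proof of Theorem 4

### Upper bound

Take $\rho=0$ and apply Lemma 2 with $\mu=\nu$, $L_F=L_f$ and

$$
\gamma=\min\left\{\frac{1-\alpha}6,\frac1{\ln(e\kappa)}\right\},\qquad c=\alpha(1+\gamma)^2\le\frac{1+\alpha}2,\qquad\vartheta=\frac\gamma4.
$$

By (9) and (11), $G_{i+1}\le G_{i+1}/(1+\gamma)+\gamma G_i/4$. Hence $G_{i+1}\le G_i/2$.

Moreover, $\Lambda\ln\Lambda=\mathcal O_\alpha(\kappa\ln^4(e\kappa))$ and $1/\beta=p(c)=p(\alpha)+\mathcal O_\alpha(1/\ln(e\kappa))$. The excess in the exponent changes $N$ only by a factor depending on $\alpha$. ∎

### Lower bound

By translation and scaling, take $z_0=0$, $\nu=(\kappa^2-1)^{-1/2}$ and $L_f=\sqrt{1+\nu^2}$. Fix $\theta\in(0,\pi/2)$ with $\alpha'=\sin\theta<\alpha$. Then $\nu<\cos\theta$. Define

$$
\Sigma=\{d\cos\theta\,e^{\pm\mathrm i\theta}:d\in[-1,1]\},\qquad\varrho=\exp\left(-2Q(\nu/\cos\theta)^{p(\alpha')}\right).
$$

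*Step 1: A polynomial bound.* Call a complex polynomial $q$ *admissible* if $\deg q\le Q$ and $q(-\mathrm i\nu)=1$. We claim that $\max_\Sigma|q|\ge\varrho$ for every admissible $q$.

Consider the circular sector $\{|\lambda|<\cos\theta,\ |\arg(\mathrm i\lambda)|<\pi/2-\theta\}$. Its straight sides lie in $\Sigma$. On its arc, Bernstein's growth inequality for a segment [24] gives $|q|\le(1+\sqrt2)^Q\max_\Sigma|q|$.

The map $\lambda\mapsto(\mathrm i\lambda/\cos\theta)^{p(\alpha')}$ sends the sector onto the right half of the unit disc, and sends $-\mathrm i\nu$ to $r=(\nu/\cos\theta)^{p(\alpha')}$. The harmonic measure of the semicircle at $r$ is $\frac4\pi\arctan r$. Since $\ln|q|$ is subharmonic,

$$
0\le\ln\max_\Sigma|q|+\tfrac4\pi\,Qr\ln(1+\sqrt2)\le\ln\max_\Sigma|q|+2Qr.
$$

This proves the claim.

The quantity $\int|q|^2\,d\varsigma$ is convex in $q$ and linear in the probability measure $\varsigma$ on the compact set $\Sigma$. By the minimax theorem, a single $\varsigma$ satisfies $\int|q|^2\,d\varsigma\ge\varrho^2$ for all admissible $q$. Only finitely many moments are involved, so by Carathéodory's theorem we may take $\varsigma$ finitely supported.

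*Step 2: The quadratic instance.* We build real block diagonal matrices $D,\hat D$ and a unit vector $b\in\mathbb R^n$. Each atom $d\cos\theta\,e^{\pm\mathrm i\theta}$ of $\varsigma$ contributes:

- the block $dI_2$ to $D$;
- $d\cos\theta$ times the planar rotation by $\theta$ to $\hat D$;
- a block of $b$ whose squared norm is the mass of the atom.

Since $|\cos\theta\,e^{\mathrm i\theta}-1|=\sin\theta$, we have

$$
\|(\hat D-D)v\|\le\alpha'\|Dv\|\ \text{ for all }v,\qquad\|q(\hat D)b\|\ge\varrho/\sqrt2\ \text{ for all admissible }q.\tag{21}
$$

Identify $\operatorname{col}\{x,y\}$ with $\zeta=x+\mathrm iy$. Let $\zeta^\star=x^\star+\mathrm iy^\star=(\nu I-\mathrm i\hat D)^{-1}b$ and

$$
J=\tfrac\nu2\|x-x^\star\|^2+\langle x-x^\star,D(y-y^\star)\rangle-\tfrac\nu2\|y-y^\star\|^2.
$$

This cost belongs to the class. Its field $\nabla_xJ-\mathrm i\nabla_yJ$ is $F(\zeta)=(\nu I-\mathrm iD)(\zeta-\zeta^\star)$. By (21), the field $\hat F(\zeta)=(\nu I-\mathrm i\hat D)\zeta-b$ satisfies $\|\hat F-F\|\le\alpha'\|F\|$. In particular, $\|F(0)\|\le1/(1-\alpha)$.

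Let $\mathcal K_j=\operatorname{span}\{b,\dots,\hat D^{j-1}b\}$, with $\mathcal K_0=\{0\}$, and let $\Pi_j$ be its orthogonal projector. If $x,y\in\mathcal K_Q$, then $-\hat F(\zeta)=q(\hat D)b$ for an admissible $q$. Hence

$$
\|\hat F(\zeta)\|\ge\varrho/\sqrt2\qquad\text{whenever }x,y\in\mathcal K_Q.\tag{22}
$$

*Step 3: Arbitrary algorithms.* Let $U:\mathbb R^n\to\mathbb R^m$ be a uniformly random isometry. Replace $D,\hat D,b$ by $UDU^\top,U\hat DU^\top,Ub$, and denote the resulting fields by $F_U,\hat F_U$.

Consider an idealized run in which the $j$-th query $\zeta_j$ is answered, in the same complex notation, by

$$
\nu\zeta_j-\mathrm iU\hat D\,\Pi_{j-1}U^\top\zeta_j-Ub.\tag{23}
$$

Let $\zeta_{Q+1}$ be the output. Answer (23) involves only the restriction of $U$ to $\mathcal K_j$. Thus $\zeta_j$ depends only on the random seed and the restriction of $U$ to $\mathcal K_{j-1}$.

Given these, the image of any unit vector orthogonal to $\mathcal K_{j-1}$ is uniform on the sphere of a subspace of dimension at least $m-n$. The conditional expectation of $\|(I-\Pi_{j-1})U^\top\zeta_j\|^2$ is therefore at most $n\|\zeta_j\|^2/(m-n)$. For any $\eta>0$ and large enough $m$, Markov's inequality shows that with probability at least $1/2$,

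$$
\|(I-\Pi_{j-1})U^\top\zeta_j\|\le\eta\|\zeta_j\|\qquad\text{for all }j\le Q+1.
$$

On this event, (22) and $U^\top\hat F_U(\zeta)=\hat F(U^\top\zeta)$ give

$$
2\|F_U(\zeta_j)\|\ge\|\hat F_U(\zeta_j)\|\ge\varrho/\sqrt2-(1+\nu)\eta\|\zeta_j\|.
$$

We also have $\|\zeta_j\|\le\|\zeta^\star\|+\|F_U(\zeta_j)\|/\nu$. For a sufficiently small $\eta$, independent of $m$, these two inequalities imply

$$
\|F_U(\zeta_j)\|\ge\varrho/4,\qquad\eta\|\zeta_j\|\le(\alpha-\alpha')\|F_U(\zeta_j)\|.
$$

Answer (23) is within $\eta\|\zeta_j\|$ of $\hat F_U(\zeta_j)$, so its relative error is at most $\alpha$.

Let the actual oracle return (23) when its relative error is at most $\alpha$, and the exact gradient otherwise. On the event above, the actual and idealized runs agree. Hence, for some $U$,

$$
\mathbb E\|\nabla J(\hat z)\|\ge\frac\varrho8\ge\frac{(1-\alpha)\varrho}8\|\nabla J(0)\|.
$$

The assumed guarantee forces $\varrho\le8\varepsilon/(1-\alpha)$. Taking logarithms and letting $\alpha'\uparrow\alpha$ proves the bound. ∎

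## Appendix G: Proof of Corollary 1

Suppose $f'\le f$ agents are absent, and let $e$ be the error of the average of the remaining gradients. If $f'=0$, then $e=0$. Otherwise, the average over the absent agents has error $-\frac{K-f'}{f'}e$. By Jensen's inequality within each group, the left side of (2) is at least $\frac{K-f'}{f'}\|e\|^2$. This gives the stated $\alpha$ and $\sigma$. The condition $\alpha<\alpha_\star$ is equivalent to $f/K<\delta_\star$.

If $f/K>\delta_\star$, choose $\alpha\in(\alpha_\star,1)$ with $\alpha^2\le B^2f/(K-f)$, and take $J,\hat J$ from Theorem 2. Give $\hat J$ to $K-f$ agents. Give $J+\frac{K-f}f(J-\hat J)$ to the other $f$ agents, who never answer. The average cost is $J$, and the left side of (2) equals

$$
\frac{K-f}f\|\nabla\hat J-\nabla J\|^2\le B^2\|\nabla J\|^2.
$$

Every available local evaluation is a query to $\hat J$, so Theorem 2 applies. ∎

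## References

[1] H. Cai, S. A. Alghunaim, and A. H. Sayed, "Communication-efficient decentralized stochastic minimax optimization," arXiv:2507.21901.

[2] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[3] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," *NeurIPS*, 2023.

[4] A. Vasin et al., "On solving minimization and min-max problems by first-order methods with relative error in gradients," arXiv preprint, 2025.

[5] J. Yang, A. Orvieto, A. Lucchi, and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," *AISTATS*, 2022.

[6] J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo, "A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems," *NeurIPS*, 2020.

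[7] S. Pan and J. Li, "Lower bounds for nonconvex–PŁ minimax optimization," arXiv:2608.26799.

[8] S. Zhang, Q. Wu, and J. Yang, "Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization," arXiv:2609.35206.

[9] Q. Zhou, "Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization," arXiv:2609.30877.

[10] C. Daskalakis, S. Skoulakis, and M. Zampetakis, "The complexity of constrained min-max optimization," *STOC*, 2021.

[11] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[12] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179.

[13] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability," arXiv preprint, 2023.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

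[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[16] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[17] B. Jin, B. Li, and Z. Zhou, "Discrete maximal regularity of time-stepping schemes for fractional evolution equations," *Numer. Math.*, 2018.

[18] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," *NeurIPS*, 2016.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[20] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

[21] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," *NeurIPS*, 2019.

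[22] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," *ECML PKDD*, 2016.

[23] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[24] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
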